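# Exactness of smooth penalty functions up to a prescribed Morse index

Claude

*Autonomous unpublished manuscript*

**Abstract** For programs with equality and box constraints, we study the smooth penalty functions of Huyer and Neumaier and of Wang, Ma and Zhou. We introduce constraint qualifications $(Q_k)$, $k=0,1,\dots$, which require the constraint violation to have either a uniform slope or $k+1$ directions of uniformly negative curvature. Assume that the data and the auxiliary functions of the penalty are twice continuously differentiable, and that the box is bounded or a derivative bound holds. We prove that $(Q_k)$ near the feasible set is necessary and sufficient for each of two properties. First, the penalty function has no infeasible KKT point of Morse index at most $k$. Second, every $k$-parameter family of points can be deformed into the feasible set with an arbitrarily small rise in value. Both properties are understood below each finite level, for all large penalty parameters, and uniformly over nonnegative objectives with bounded first and second derivatives. The case $k=0$ characterizes the absence of infeasible local minimizers. For exterior-type penalties on a bounded box, we also obtain a characterization with no restriction on the level.

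**Keywords** Nonlinear programming · Exact penalty function · Constraint qualifications · Morse index · Minimax values

**Mathematics Subject Classification** 90C26 · 90C30 · 58E05

## 1 Introduction

An exact penalty function replaces a constrained problem by one problem with simple constraints. The replacement is most useful when it creates no infeasible local minimizers, since a descent method may stop at any of them. We study this property, and its analogue for saddle points, for the problem

$$(P)\qquad \min\ f(x)\quad\text{s.t. } F(x)=0,\quad x\in C=[u,v].$$

Here $C\subset\mathbb R^n$ is a possibly unbounded box with nonempty interior. The function $f$ and the map $F$, with values in $\mathbb R^m$, are continuously differentiable near $C$. The feasible set $\Omega$ is nonempty, and $f$ is bounded below and normalized so that $f\ge0$ on $C$.

Extending a construction of Huyer and Neumaier [10], Wang, Ma and Zhou [18] introduced the penalty functions

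$$f_\sigma(x,\varepsilon)=f(x)+\frac{1}{2\varepsilon}\phi\big(\|F(x)-\varepsilon\omega\|^2\big)+\sigma\beta(\varepsilon).\tag{1.1}$$

Their main result [18, Theorem 3.1] assumes that $\beta'$ is bounded away from zero, that $\nabla f$ is bounded, and that an extended Mangasarian–Fromovitz constraint qualification (EMFCQ) holds along sequences of local minimizers. It concludes that, for large $\sigma$, every local minimizer with finite value has $\varepsilon=0$.

Dolgopolik later proved local exactness under metric subregularity and characterized global exactness [3]. He also reduced both questions to nonsmooth penalty functions [4], and gave necessary and sufficient conditions for a parametric penalty function to have no infeasible stationary points [5]. Exact penalization on unbounded sets is treated in [11].

These results concern the given minimizers of $(P)$, or they exclude all infeasible stationary points at once. They leave open which constraints produce infeasible minimizers, as opposed to infeasible saddle points. They also do not say whether the penalty function preserves the passes between minimizers. Our results are as follows.

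(i) We introduce a strict hierarchy of conditions $(Q_0)\Leftarrow(Q_1)\Leftarrow\cdots$ on $F$ and $C$. On a bounded box and near $\Omega$, its strongest member is equivalent to a Lipschitz error bound, which is already weaker than the Mangasarian–Fromovitz constraint qualification (MFCQ).

(ii) Under the smoothness Assumption (H) below, $(Q_k)$ near $\Omega$ excludes KKT points with $\varepsilon>0$ and Morse index at most $k$, below any finite level and for large $\sigma$. It also implies that $k$-parameter families can be deformed into $\Omega$ with an arbitrarily small rise in value (Theorem 3.1). Thus $(Q_1)$ preserves mountain pass values below that level.

(iii) If $\beta\in C^2[0,\bar\varepsilon]$, then $(Q_k)$ is also necessary for each of these conclusions to hold uniformly over objectives with bounded first and second derivatives (Theorem 4.1). For exterior-type penalties on a bounded box, the equivalence holds at all levels when $(Q_k)$ is imposed at all infeasible points (Theorem 4.2). In this uniform sense, $(Q_0)$ is the weakest condition on the constraints that gives the conclusion of [18, Theorem 3.1].

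(iv) For analytic constraints on a bounded box and a suitable $\beta$, families of every dimension can be deformed into $\Omega$ below any finite level, with no constraint qualification (Corollary 5.3).

The first-order exclusion of stationary points is in the spirit of [5, 10, 18]. To our knowledge, the characterization for each finite $k$ and the deformation property of (1.1) are new. The form of $(Q_k)$ is related to second-order conditions for error bounds [19] and to the strict saddle property [6]. Morse theory for constrained problems is developed in [12, 16]. Our proofs adapt the dimension argument behind Morse index estimates [7, 13], Struwe's idea of differentiating a minimax value in a parameter [17], and successive quadratic perturbations in the manner of Borwein and Preiss [2].

Section 2 gives the definitions. Section 3 proves sufficiency and Section 4 proves necessity. Section 5 contains consequences and examples.

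## 2 Penalty functions and graded constraint qualifications

Fix $\omega\in\mathbb R^m$, $\bar\varepsilon>0$ and $a\in(0,+\infty]$. Throughout, $\phi$ and $\beta$ satisfy the following conditions.

- $(i_1)$ $\phi$ is convex and $C^1$ on $[0,a)$, with $\phi(0)=0$ and $\phi'(0)>0$.
- $(i_2)$ $\phi(t)\to+\infty$ as $t\uparrow a$.
- $(i_3)$ $\beta$ is continuous on $[0,\bar\varepsilon]$ and $C^1$ on $(0,\bar\varepsilon]$, with $\beta(0)=0$ and $\beta'\ge\beta_1>0$.

The penalty is of barrier type if $a<\infty$ and of exterior type if $a=\infty$. Condition $(i_2)$ holds for all the examples in [18], and it is needed only for the deformations.

Write $\psi=\|F\|$, $F_\omega=\omega^TF$, $y=F(x)-\varepsilon\omega$ and $\Delta=\|y\|^2$. The matrix $\nabla F$ is the transposed Jacobian. Put

$$B=C\times[0,\bar\varepsilon],\quad U=\{(x,\varepsilon)\in B:\varepsilon>0,\ \Delta<a\},\quad Z=\Omega\times\{0\},\quad \mathcal D=U\cup Z.$$

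Let $p_\sigma=\phi(\Delta)/(2\varepsilon)+\sigma\beta(\varepsilon)$ on $U$ and $p_\sigma=0$ on $Z$. The penalty function is $f_\sigma=f+p_\sigma$ on $\mathcal D$, and $+\infty$ elsewhere. For $0<b<\sqrt a$ let

$$S_b=\{x\in C:0<\psi(x)\le b\},\qquad D_F=\{x\in C:\psi(x)\le\sqrt a+\bar\varepsilon\|\omega\|\}.$$

Every $(x,\varepsilon)\in\mathcal D$ has $x\in D_F$. Fix $k\in\{0,1,\dots\}\cup\{\infty\}$.

**Assumption (H)** The gradient $\nabla F_\omega$ is bounded on each $S_b$. If $k<\infty$, then in addition $F$ and $\phi$ are $C^2$, $\beta$ is $C^2$ on $(0,\bar\varepsilon]$ with $\beta''$ bounded above, and $\nabla^2F_\omega$ is bounded on each $S_b$.

The bounds on $F_\omega$ are automatic if $C$ is bounded or $\omega=0$. We denote by $\mathcal F_k(L)$ the set of $C^1$ objectives $f\ge0$ with $\|\nabla f\|\le L$ on $D_F$. If $k<\infty$, we also require $f\in C^2$ and $\|\nabla^2f\|\le L$ on $D_F$.

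A coordinate is *free* at a point of a box if it lies strictly between its bounds. A *free direction* is a vector supported on the free coordinates. The *reduced Hessian* is the Hessian restricted to the free directions.

**Definition 2.1** A point $z\in U$ is *$k$-critical* for a function if it is a KKT point of that function on $B$ and, when $k<\infty$, the reduced Hessian has at most $k$ negative eigenvalues.

A local minimizer in $U$ is $k$-critical for every $k$. We call a homotopy $H:T\times[0,1]\to\mathcal D$ *admissible* if $H(t,\cdot)$ is constant whenever $H(t,0)\in Z$.

**Definition 2.2** Let $c\in(0,\infty]$. The function $f_\sigma$ is *$k$-exact below $c$* if the following holds. Let $T$ be a compact metric space of covering dimension at most $k$, with no restriction if $k=\infty$. Let $\gamma:T\to\mathcal D$ and $\ell:T\to\mathbb R$ be continuous with $f_\sigma\circ\gamma\le\ell<c$, and let $\eta>0$. Then there is an admissible homotopy $H$ with

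$$H(\cdot,0)=\gamma,\qquad H(T,1)\subset Z,\qquad f_\sigma(H(t,s))\le\ell(t)+\eta\quad\text{for all }t,s.$$

Let $N(x)$ be the normal cone of $C$ at $x$. For $x\in C\setminus\Omega$, let $\mu_k(x)$ be the $(k+1)$-th smallest eigenvalue of the reduced Hessian of $\psi$. Put $\mu_k(x)=+\infty$ if there are at most $k$ free coordinates. Define

$$q_\infty(x)=\operatorname{dist}\big(0,\nabla\psi(x)+N(x)\big),\qquad q_k(x)=\max\{q_\infty(x),-\mu_k(x)\}.$$

**Definition 2.3** Condition $(Q_k)$ holds on a set $S\subset C\setminus\Omega$ if $\inf_Sq_k>0$. It holds *near $\Omega$* if it holds on some $S_b$.

To compare this with MFCQ, put

$$\nu(x)=\min_{\|e\|=1}\operatorname{dist}\big(0,\nabla F(x)e+N(x)\big),\qquad x\in C.$$

The function $\nu$ is lower semicontinuous because $N$ has a closed graph. On $C\setminus\Omega$ we have $q_0\ge q_1\ge\dots\ge q_n=q_\infty\ge\nu$.

**Proposition 2.1**

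(1) *If EMFCQ holds for a sequence $\{x^j\}\subset C$, then $\limsup_j\nu(x^j)>0$. In particular, MFCQ at $x$ implies $\nu(x)>0$.*

(2) *If $C$ is bounded, then $(Q_\infty)$ holds near $\Omega$ if and only if $\operatorname{dist}(x,\Omega)\le\kappa\psi(x)$ on some $S_b$, for some $\kappa>0$.*

*Proof* (1) By [18, Definition 2.2], there is a subsequence along which $\nabla F(x^j)\to A$ with $\operatorname{rank}A=m$. There is also a vector $w$ with $A^Tw=0$ that points strictly inward at every bound active infinitely often along this subsequence.

Suppose $\nu(x^j)\to0$. Passing to a further subsequence, we obtain $Ae+\xi=0$, where $\|e\|=1$ and $\xi$ is a limit of vectors in $N(x^j)$. Then $w^T\xi=0$, which forces $\xi=0$. Hence $Ae=0$, a contradiction.

(2) This is the slope criterion for error bounds; see [1]. Suppose $q_\infty>\delta>0$ on $S_b$, and let $x\in S_b$. Ekeland's principle gives $x'\in C$ with $\psi(x')+\delta\|x'-x\|\le\psi(x)$ that minimizes $\psi+\delta\|\cdot-x'\|$ on $C$. If $x'$ were infeasible, we would have $q_\infty(x')\le\delta$. So $x'\in\Omega$, and $\operatorname{dist}(x,\Omega)\le\psi(x)/\delta$.

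Conversely, assume the error bound and let $x'$ be a feasible point nearest to $x$. As $\psi(x)\to0$, we have $F(x)+\nabla F(x)^T(x'-x)=o(\|x'-x\|)$ uniformly. Therefore

$$\nabla\psi(x)^T(x'-x)=-\psi(x)+o(\|x'-x\|)\le-\big(\kappa^{-1}-o(1)\big)\|x'-x\|.$$

This gives $q_\infty(x)\ge\kappa^{-1}-o(1)$. □

## 3 Exact penalty property

We first estimate the critical points and then construct the deformations. Below, $\phi,\phi',\phi''$ are evaluated at $\Delta$, and $\beta',\beta''$ at $\varepsilon$. Convexity gives $\phi'(0)\Delta\le\phi\le\phi'\Delta$. On $U$,

$$\nabla_xp_\sigma=\frac{\phi'}{\varepsilon}\nabla F\,y,\qquad \partial_\varepsilon p_\sigma=\sigma\beta'-\frac{\phi}{2\varepsilon^2}-\frac{\phi'}{\varepsilon}y^T\omega.\tag{3.1}$$

If $\psi(x)>0$, put $\Lambda=\phi'\psi/\varepsilon$. Then

$$\nabla_xp_\sigma=\Lambda\nabla\psi-\phi'\nabla F_\omega.\tag{3.2}$$

We say that a function $h$ is *$L$-bounded at $x$* if it is $C^1$ near $x$ with $\|\nabla h(x)\|\le L$ and, when $k<\infty$, it is $C^2$ near $x$ with $\|\nabla^2h(x)\|\le L$.

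**Lemma 3.1** *Let $(x,\varepsilon)\in U$ be a KKT point of $h+p_\sigma$, where $\|\nabla h(x)\|\le L$.*

(1) *If $\psi(x)^2<a$, then $2\sigma\beta'\varepsilon^2\le\phi(\psi(x)^2)$.*

(2) *If $\nu(x)>0$, then $\displaystyle\sigma\beta_1\le\frac{L^2}{2\phi'(0)\nu(x)^2}+\frac{L\|\omega\|}{\nu(x)}$.*

*Proof* Since $\varepsilon>0$, we have $\partial_\varepsilon p_\sigma\le0$. Also $2\varepsilon y^T\omega=\psi^2-\Delta-\varepsilon^2\|\omega\|^2$. Thus (3.1) and convexity give

$$2\sigma\beta'\varepsilon^2\le\phi(\Delta)+\phi'(\Delta)(\psi^2-\Delta)\le\phi(\psi^2).$$

For (2), put $\lambda=\phi'y/\varepsilon$. Stationarity in $x$ gives $\nu(x)\|\lambda\|\le L$. By (3.1) and $\phi\le\phi'\Delta$, we have $\sigma\beta'\le\|\lambda\|^2/(2\phi'(0))+\|\lambda\|\|\omega\|$. □

The next identity isolates the curvature of $\psi$.

**Lemma 3.2** *Let $F,\phi,\beta$ be $C^2$, and let $(x,\varepsilon)\in U$ with $\psi(x)>0$. For $d\in\mathbb R^n$ and $\kappa\in\mathbb R$, put $w=(d,\varepsilon\kappa/\psi)$. Then*

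$$w^T\nabla^2p_\sigma w=\Lambda\,d^T\nabla^2\psi\,d-\phi'\,d^T\nabla^2F_\omega\,d+\frac\Lambda\psi\Big[(\nabla\psi^Td-\kappa)^2-\vartheta\kappa^2\Big]+\frac{2\phi''}{\varepsilon}E^2,\tag{3.3}$$

*where*

$$\vartheta=\frac{\phi'\Delta-\phi}{\phi'\psi^2}-\frac{\sigma\beta''\varepsilon^2}{\Lambda\psi},\qquad E=\psi\nabla\psi^Td-\varepsilon\nabla F_\omega^Td-\frac{\varepsilon\kappa}{\psi}y^T\omega.$$

*Proof* Put $t=\kappa/\psi$. The first two derivatives of $y$ along $w$ are $\dot y=\nabla F^Td-t\varepsilon\omega$ and $\ddot y=(d^T\nabla^2F_i\,d)_i$. Differentiating twice and completing a square gives

$$w^T\nabla^2p_\sigma w=\sigma\beta''t^2\varepsilon^2+\frac1\varepsilon\Big[2\phi''(y^T\dot y)^2+\phi'\big(y^T\ddot y+\|\dot y-ty\|^2\big)-(\phi'\Delta-\phi)t^2\Big].$$

Here $y^T\dot y=E$ and $\dot y-ty=\nabla F^Td-tF$. Moreover,

$$\psi\,d^T\nabla^2\psi\,d=F^T\ddot y+\|\nabla F^Td\|^2-(\nabla\psi^Td)^2.$$

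Consequently

$$y^T\ddot y+\|\dot y-ty\|^2=\psi\,d^T\nabla^2\psi\,d+(\nabla\psi^Td-\kappa)^2-\varepsilon\,d^T\nabla^2F_\omega\,d.$$

Substituting this and using $\Lambda/\psi=\phi'/\varepsilon$ proves (3.3). □

**Lemma 3.3** *Let Assumption (H) hold, and fix $L>0$ and $b\in(0,\sqrt a)$. There are constants $K_1,K_2,\bar\sigma$ with the following property. Suppose $\sigma\ge\bar\sigma$, $\psi(x)\le b$, $h$ is $L$-bounded at $x$, and $(x,\varepsilon)\in U$ is $k$-critical for $h+p_\sigma$. Then $x\in S_b$ and*

$$q_k(x)\le K_1\,\frac{\varepsilon}{\psi(x)}\le\frac{K_2}{\sqrt\sigma}.$$

*Proof* The letter $K$ denotes constants independent of $\sigma,x,\varepsilon,h$. Fix $b'\in(b,\sqrt a)$. Lemma 3.1(1) gives $\sigma\varepsilon^2\le K\psi^2$, so $\psi>0$. For large $\sigma$ it follows that $\varepsilon<\bar\varepsilon$, $\Lambda\ge1$ and $\|y\|\le\min\{2\psi,b'\}$. In particular $\phi'\le K$. Stationarity in $x$ and (3.2) yield

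$$q_\infty(x)\le K/\Lambda.\tag{3.4}$$

Now let $k<\infty$, so that also $\phi''\le K$. For a free direction $d$, choose $\kappa=\nabla\psi^Td$. Normal vectors are orthogonal to $d$, so $|\kappa|\le q_\infty(x)\|d\|\le K\|d\|/\Lambda$. Since $\psi/\Lambda=\varepsilon/\phi'$, we obtain $|E|\le K\varepsilon\|d\|$. Also

$$-\frac\Lambda\psi\,\vartheta\le\frac{\sigma\beta''\varepsilon^2}{\psi^2}\le K.$$

Thus (3.3) gives

$$w^T\nabla^2(h+p_\sigma)w\le\Lambda\,d^T\nabla^2\psi\,d+K\|d\|^2.$$

The map $d\mapsto w$ is linear and injective, and $w$ is a free direction in $B$. If $\mu_k(x)<-K/\Lambda$, the reduced Hessian of $h+p_\sigma$ would have $k+1$ negative eigenvalues. Hence $-\mu_k(x)\le K/\Lambda$.

Together with (3.4), this gives $q_k(x)\le K/\Lambda$ in all cases. Finally, $1/\Lambda\le\varepsilon/(\phi'(0)\psi)\le K/\sqrt\sigma$. □

In the next two lemmas, $T$ is a compact metric space of dimension at most $k$, and $f\ge0$. The functions $f,F,\phi,\beta$ are $C^2$ if $k<\infty$. For $M>0$ and continuous maps $\bar x:T\to C$ and $\ell:T\to\mathbb R$, put

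$$G_\tau(t,z)=f_\tau(z)+M\|x-\bar x(t)\|^2-\ell(t),\qquad z=(x,\varepsilon)\in\mathcal D.\tag{3.5}$$

A pair $(t,z)$ is called $k$-critical for $G_\tau$ if $z$ is $k$-critical for $G_\tau(t,\cdot)$.

**Lemma 3.4** *Let $\mathcal K\subset T\times U$ be compact and contain no $k$-critical pair of $G=G_\tau$. Let $r_0>0$. There is $\theta>0$ such that, for every continuous $\gamma:T\to\mathcal D$ and every $\eta>0$, some admissible homotopy $H$ starting at $\gamma$ satisfies*

$$\|H(t,s)-\gamma(t)\|\le r_0,\qquad G(t,H(t,s))\le G(t,\gamma(t))+\eta\quad\text{for all }t,s,$$

$$G(t,H(t,1))\le G(t,\gamma(t))-\theta\quad\text{whenever }(t,\gamma(t))\in\mathcal K.$$

*Proof* Assume $\mathcal K\neq\emptyset$, and give $T\times B$ the maximum metric. By compactness, $\mathcal K$ is covered by balls with centers $(t_i,z_i)\in\mathcal K$ and radii $r_i$, $i=1,\dots,J$, that have the following properties for some $c_1>0$. The closed ball of radius $3r_i$ lies in $T\times U$. Every bound inactive at $z_i$ is at distance more than $3r_i$ from $z_i$. On the ball of radius $3r_i$, one of two alternatives holds:

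(a) $\nabla_zG^Tw_i\le-c_1$ for a fixed unit vector $w_i$ in the tangent cone of $B$ at $z_i$;

(b) $w^T\nabla_z^2G\,w\le-2c_1\|w\|^2$ for all $w$ in a fixed $(k+1)$-dimensional space $V_i$ of directions free at $z_i$.

Alternative (a) is used when $z_i$ is not a KKT point, which is always the case if $k=\infty$. Set

$$r=\min\{1,r_0,r_1,\dots,r_J\}/J,\qquad\theta=c_1r^2/2.$$

Given $\gamma$ and $\eta$, put $\delta=\min\{\eta,\theta\}/J$. Let $T_i$ be the closed set of those $t$ for which $(t,\gamma(t))$ is within $2r_i$ of $(t_i,z_i)$. Choose a continuous $\chi_i:T\to[0,1]$ that equals $1$ when this distance is at most $r_i$ and vanishes when it is at least $2r_i$.

We perform $J$ successive moves. Let $\widetilde\gamma$ be the map obtained before move $i$. This move is

$$\widetilde\gamma(t)+s\,\chi_i(t)\,r\,w_i(t),\qquad0\le s\le1,$$

where $w_i(\cdot)$ is a continuous unit vector field on $T_i$. In case (a), it is the constant vector $w_i$.

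In case (b), let $g(t)$ be the orthogonal projection of $\nabla_zG(t,\widetilde\gamma(t))$ onto $V_i$. Set $w_i=-g/\|g\|$ on the closed subset of $T_i$ where $\|g\|\ge\delta$. A map into the $k$-sphere, defined on a closed subset of a compact metric space of dimension at most $k$, extends to the whole space [9, Theorem VI.4]. So $w_i$ extends to a map from $T_i$ into the unit sphere of $V_i$. This extension satisfies $g^Tw_i\le\delta$ on all of $T_i$.

The total displacement is at most $Jr\le\min\{r_0,r_1,\dots,r_J\}$. The direction of move $i$ respects the bounds active at $z_i$. Hence every point that moves during move $i$ stays in the $i$-th ball of radius $3r_i$ in $T\times B$. Points of $Z$ do not move.

In either case, a displacement of length $\rho\le1$ changes $G$ by at most $\delta\rho-c_1\rho^2$. The total rise is therefore at most $J\delta\le\eta$. If $(t,\gamma(t))\in\mathcal K$, then $\chi_i(t)=1$ for some $i$, and the final change is at most $J\delta-c_1r^2\le-\theta$. □

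The following lemma increases the penalty parameter at an arbitrarily small cost.

**Lemma 3.5** *Let $\eta>0$ and $0<\tau_0<\tau_1$. Suppose that, for every $\tau\ge\tau_0$, the function $G_\tau$ has no $k$-critical pair with $G_\tau\le\eta$. Let $\gamma_0:T\to\mathcal D$ be continuous with $G_{\tau_0}(t,\gamma_0(t))\le0$ for all $t$. Then an admissible homotopy, along which $G_{\tau_0}\le\eta$, joins $\gamma_0$ to a map $\gamma_1$ with $G_{\tau_1}(t,\gamma_1(t))\le\eta$ for all $t$.*

*Proof* Let $\Gamma$ be the set of maps reached from $\gamma_0$ by admissible homotopies along which $G_{\tau_0}\le\eta$. Define

$$\Theta(\tau)=\inf_{\gamma\in\Gamma}\ \sup_{t\in T}G_\tau(t,\gamma(t)),\qquad\tau\ge\tau_0.$$

This function is finite, nondecreasing and Lipschitz with constant $\beta(\bar\varepsilon)$. Also $\Theta(\tau_0)\le0$. We show that its right derivative vanishes wherever $\Theta(\tau)<\eta$.

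Fix such a $\tau$ and a number $\varepsilon_0\in(0,\bar\varepsilon/2)$. The set

$$\mathcal K=\{(t,z)\in T\times U:\varepsilon\ge\varepsilon_0,\ G_\tau(t,z)\le\eta\}$$

is bounded because $M>0$, and closed by $(i_2)$. Apply Lemma 3.4 with $r_0=\varepsilon_0$ to obtain $\theta$. Let $\delta>0$ be so small that

$$\Theta(\tau)+2\delta^2\le\eta,\qquad\delta^2+\delta\beta(\bar\varepsilon)\le\theta.$$

Choose $\gamma\in\Gamma$ along which $G_\tau\le\Theta(\tau)+\delta^2$, and deform it by Lemma 3.4 with tolerance $\delta^2$. Since $G_{\tau_0}\le G_\tau\le\eta$ during this deformation, the resulting map belongs to $\Gamma$.

A point that started with $\varepsilon\ge\varepsilon_0$ ends with

$$G_{\tau+\delta}\le\Theta(\tau)+\delta^2-\theta+\delta\beta(\bar\varepsilon)\le\Theta(\tau).$$

Any other point ends with $\varepsilon<2\varepsilon_0$, and hence with

$$G_{\tau+\delta}\le\Theta(\tau)+2\delta^2+\delta\beta(2\varepsilon_0).$$

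Thus the upper right derivative of $\Theta$ at $\tau$ is at most $\beta(2\varepsilon_0)$. Letting $\varepsilon_0\downarrow0$ proves the claim.

It follows that $\Theta$ is constant as long as it is below $\eta$. By continuity it never reaches $\eta$. So $\Theta(\tau_1)\le0<\eta$, which gives $\gamma_1$. □

**Proposition 3.1** *Let Assumption (H) hold and let $c\in(0,\infty]$. Suppose that*

(E) *for every $L>0$ there is $\sigma(L)>0$ such that, if $\sigma\ge\sigma(L)$ and $h$ is $L$-bounded at $x$, then no $(x,\varepsilon)\in U$ with $p_\sigma(x,\varepsilon)<c$ is $k$-critical for $h+p_\sigma$.*

*Then $f_\sigma$ is $k$-exact below $c$ for all $f\in\mathcal F_k(L)$ and all $\sigma\ge\sigma(L+1)$.*

*Proof* Take $T,\gamma,\ell,\eta$ as in Definition 2.2. Decreasing $\eta$, we may assume that $R:=\max\ell+\eta<c$. For $j\ge0$ put

$$M_j=4^jM_0,\qquad L_j=L+2\sqrt{M_jR}+2M_j,\qquad\eta_j=2^{-j-1}\eta,\qquad\ell_j=\ell+\sum_{i<j}\eta_i.$$

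Here $M_0>0$ is chosen so small that $L_0\le L+1$. Choose $\sigma=\tau_0<\tau_1<\cdots\to\infty$ with $\tau_j\ge\sigma(L_j)$ for $j\ge1$.

We construct maps $\gamma_j=(x_j,\varepsilon_j)$ with $f_{\tau_j}\circ\gamma_j\le\ell_j$, starting from $\gamma_0=\gamma$. Given $\gamma_j$, use (3.5) with $M=M_j$, $\bar x=x_j$, and $\ell_j$ in place of $\ell$. If $\tau\ge\tau_j$ and $G_\tau(t,z)\le\eta_j$, then

$$f(x)+p_\tau(z)+M_j\|x-x_j(t)\|^2\le\ell_{j+1}(t)\le R.\tag{3.6}$$

All three terms on the left are nonnegative. Hence $p_\tau(z)<c$, and $f+M_j\|\cdot-x_j(t)\|^2$ is $L_j$-bounded at $x$. By (E), Lemma 3.5 applies to $\tau_j<\tau_{j+1}$ with tolerance $\eta_j$. It gives $\gamma_{j+1}$ with $f_{\tau_{j+1}}\circ\gamma_{j+1}\le\ell_{j+1}$.

By (3.6), the homotopy from $\gamma_j$ to $\gamma_{j+1}$ satisfies

$$f_\sigma\le\ell+\eta,\qquad\|x-x_j(t)\|\le2^{-j}\sqrt{R/M_0},\qquad\beta_1\varepsilon\le R/\tau_j,\qquad\phi'(0)\Delta\le2R\varepsilon.$$

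Run this homotopy during the time interval $[1-2^{-j},1-2^{-j-1}]$. By the second and third estimates, the concatenation converges uniformly, as $s\uparrow1$, to a continuous map $(x_\infty,0)$. The fourth estimate gives $F\circ x_\infty=0$. The first gives $f\circ x_\infty\le\ell+\eta$. Points that start in $Z$ never move, so this is the required homotopy. □

**Theorem 3.1** *Let Assumption (H) hold, and let $(Q_k)$ hold on $S_b$ for some $b\in(0,\sqrt a)$. Let $L>0$ and $0<c<\infty$. The value $c=\infty$ is also allowed if*

$$\inf\{\nu(x):x\in D_F,\ \psi(x)>b\}>0.\tag{3.7}$$

*Then there is $\sigma_0$ such that the following statements hold for all $\sigma\ge\sigma_0$ and $f\in\mathcal F_k(L)$.*

(1) *The function $f_\sigma$ has no $k$-critical point with value less than $c$. In particular, each local minimizer with value less than $c$ has the form $(x^*,0)$, where $x^*$ is a local minimizer of $(P)$.*

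(2) *The function $f_\sigma$ is $k$-exact below $c$.*

*Proof* We verify (E). By Lemma 3.3 and $(Q_k)$, there is no $k$-critical point with $\psi\le b$ once $\sigma$ is large.

If $c<\infty$, then $p_\sigma<c$ implies $\varepsilon\le c/(\sigma\beta_1)$ and $\Delta\le2c\varepsilon/\phi'(0)$. Thus $\psi\le\sqrt\Delta+\varepsilon\|\omega\|\le b$ for large $\sigma$. If $c=\infty$, the points with $\psi>b$ are excluded by (3.7) and Lemma 3.1(2).

So (E) holds, and (2) follows from Proposition 3.1. Statement (1) follows from (E), because $p_\sigma\le f_\sigma$ and $f_\sigma=f$ on $Z$. □

**Remark 3.1** Fix $f$ with $\nabla f$ bounded on $D_F$, and let $(x^j,\varepsilon_j)\in U$ be local minimizers for parameters $\sigma_j\to\infty$. Lemma 3.1(2) gives $\nu(x^j)\to0$, so EMFCQ fails for $\{x^j\}$ by Proposition 2.1. This recovers [18, Theorem 3.1], without using (H) or $(i_2)$. Under (H) with $k=0$, and for $f\in\mathcal F_0(L)$, Lemma 3.3 shows that it is also enough for each such sequence to have a subsequence in some $S_b$ on which $(Q_0)$ holds.

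## 4 Inverse propositions: necessity of the constraint qualification

Throughout this section $k<\infty$, Assumption (H) holds, and $\beta\in C^2[0,\bar\varepsilon]$. We call a KKT point *nondegenerate* if the multipliers of all active bounds are nonzero and the reduced Hessian is nonsingular. Its *index* is the number of negative eigenvalues of that Hessian.

**Lemma 4.1** *Suppose $x^j\in S_b$ and $q_k(x^j)\to0$. There is $L_*>0$ with the following property. For every $\sigma_0$, there are $\sigma\ge\sigma_0$ and $f\in\mathcal F_k(L_*)$ such that $f_\sigma$ has a nondegenerate KKT point $z\in U$ of index at most $k$. If $\psi(x^j)\to0$, one can also arrange that $f_\sigma(z)\le L_*$.*

*Proof* Let $\varrho$ be large, and put $x=x^j$, $\varepsilon=\psi(x)/\varrho$ and $z=(x,\varepsilon)$. The constants $K$ below do not depend on $j$ or $\varrho$.

Fix $b'\in(b,\sqrt a)$. For large $\varrho$ we have $\varepsilon<\bar\varepsilon$, $\Delta\le b'^2$ and $\Delta/\psi^2=1+O(1/\varrho)$. Define $\sigma$ by the equation $\partial_\varepsilon p_\sigma(z)=0$. Since $\beta_1\le\beta'\le K$, formula (3.1) gives

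$$\varrho^2/K\le\sigma\le K\varrho^2,\qquad\varrho/K\le\Lambda\le K\varrho,\qquad p_\sigma(z)\le K\varrho\psi.\tag{4.1}$$

The number $\vartheta$ in Lemma 3.2 satisfies

$$\vartheta\le\frac{\Delta}{\psi^2}\Big(1-\frac{\phi'(0)}{\phi'(\Delta)}\Big)+\frac{K\psi}{\varrho}.$$

The expression in parentheses is at most $K\Delta$. It is also at most $1-\phi'(0)/\phi'(b'^2)<1$. For large $\varrho$, therefore,

$$\vartheta\le\vartheta_+:=\min\{K\psi,\ 1-1/K\},$$

where $K>1$. Minimizing over $\kappa$, we obtain for all real $\alpha$ and $\kappa$

$$(\alpha-\kappa)^2-\vartheta\kappa^2\ge-\frac{\vartheta_+}{1-\vartheta_+}\,\alpha^2\ge-K^2\psi\alpha^2.\tag{4.2}$$

Fix $\varrho$ so large that $\sigma\ge\sigma_0$ and $\Lambda\ge1$ for all $j$. Then fix $j$ with $\Lambda q_k(x)\le1$. If $\psi(x^j)\to0$, require also $p_\sigma(z)\le1$, which is possible by (4.1).

Among the directions free at $x$, there is a subspace $V$ of codimension at most $k$ on which $\Lambda\,d^T\nabla^2\psi\,d\ge-\|d\|^2$. For $d\in V$ we also have $\Lambda(\nabla\psi^Td)^2\le\|d\|^2$. Since $\phi''\ge0$, formulas (3.3) and (4.2) give

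$$w^T\nabla^2p_\sigma(z)w\ge-K_0\|d\|^2\qquad\text{for all }w=(d,\varepsilon\kappa/\psi)\in V\times\mathbb R,$$

with $K_0>0$ independent of $j$ and $\varrho$. Taking $d=0$ in (3.3) shows that $\partial_\varepsilon^2p_\sigma(z)>0$.

Choose $\xi\in N(x)$ with $\|\nabla\psi+\xi\|=q_\infty(x)$. Let $\xi_0\in N(x)$ have entries $-1$ at active lower bounds, $1$ at active upper bounds, and $0$ elsewhere. Put

$$g=\phi'\nabla F_\omega(x)-\Lambda(\nabla\psi(x)+\xi)-\xi_0.$$

Then $\|g\|\le K$. Fix a smooth compactly supported function $\chi$ equal to $1$ near the origin. For $A\in(K_0,K_0+1)$ define

$$f(x')=K'+\chi(x'-x)\Big(g^T(x'-x)+\frac A2\|x'-x\|^2\Big).$$

A fixed constant $K'$ makes $f$ nonnegative. Thus $f\in\mathcal F_k(L_*)$ for a fixed $L_*\ge K'+1$.

By (3.2), $\nabla_xf_\sigma(z)=-\Lambda\xi-\xi_0$. So $z$ is a KKT point, and the multipliers of its active bounds are nonzero. The reduced Hessian is positive definite on $V\times\mathbb R$, so it has at most $k$ negative eigenvalues. Its determinant is a polynomial in $A$ with leading coefficient $\partial_\varepsilon^2p_\sigma(z)>0$. We may therefore choose $A$ to make it nonsingular. Finally, $f_\sigma(z)=K'+p_\sigma(z)$. □

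**Lemma 4.2** *Let $f$ be $C^2$, and let $z_0\in U$ be a nondegenerate KKT point of $f_\sigma$ of index $i\le k$, with $f_\sigma(z_0)<c$. Then $f_\sigma$ is not $k$-exact below $c$. If $i=0$, then $z_0$ is a strict local minimizer.*

*Proof* Let $V$ be the $i$-dimensional negative eigenspace of the reduced Hessian. Write $z-z_0=\alpha(z)+\zeta(z)$ with $\alpha(z)\in V$ and $\zeta(z)\perp V$.

There are $r,c_1>0$ such that the set $\{z\in B:\|\alpha(z)\|\le r,\ \|\zeta(z)\|\le r\}$ lies in $U$, contains the disc $z_0+\{\alpha\in V:\|\alpha\|\le r\}$, and on this set

$$f_\sigma(z_0+\alpha)\le f_\sigma(z_0)-c_1\|\alpha\|^2,\qquad f_\sigma(z_0+\zeta)\ge f_\sigma(z_0)+c_1\|\zeta\|^2.\tag{4.3}$$

Both estimates follow from Taylor's formula. In the second, the active coordinates contribute a positive linear term that dominates the mixed quadratic terms. This proves the last assertion.

Take $T=\{t\in V:\|t\|\le r\}$, $\gamma(t)=z_0+t$, $\ell=f_\sigma\circ\gamma$ and $0<\eta<c_1r^2$. Suppose that $H$ is a homotopy as in Definition 2.2. If $\alpha(H(t,s))=0$ and $\|\zeta(H(t,s))\|\le r$, then (4.3) gives

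$$c_1\|t\|^2+c_1\|\zeta(H(t,s))\|^2\le\eta<c_1r^2.$$

Hence $\alpha\circ H$ has no zero on the boundary, relative to $V\times[0,1]$, of the open set

$$W=\{(t,s):\|t\|<r,\ \|\zeta(H(t,s))\|<r\}.$$

By the homotopy invariance of the Brouwer degree on varying domains [14], the degree of $\alpha\circ H(\cdot,s)$ at $0$ on the slice $W_s$ is independent of $s$. At $s=0$ the map is the identity on a ball, so the degree is $1$. At $s=1$ there is no zero in $W_1$, since $H(T,1)\subset Z$. This is a contradiction.

For $i=0$ the same argument reduces to the intermediate value theorem for $\|\zeta(H(0,\cdot))\|$. □

**Theorem 4.1** *Let $k<\infty$, let Assumption (H) hold, and let $\beta\in C^2[0,\bar\varepsilon]$. The following statements are equivalent.*

(1) *Condition $(Q_k)$ holds near $\Omega$.*

(2) *For all finite $L,c>0$ there is $\sigma_0$ such that, for $\sigma\ge\sigma_0$ and $f\in\mathcal F_k(L)$, the function $f_\sigma$ has no $k$-critical point with value less than $c$.*

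(3) *For all finite $L,c>0$ there is $\sigma_0$ such that, for $\sigma\ge\sigma_0$ and $f\in\mathcal F_k(L)$, the function $f_\sigma$ is $k$-exact below $c$.*

*If $k=0$, they are also equivalent to the following statement.*

(4) *For all finite $L,c>0$ there is $\sigma_0$ such that, for $\sigma\ge\sigma_0$ and $f\in\mathcal F_0(L)$, every local minimizer of $f_\sigma$ with value less than $c$ has $\varepsilon=0$.*

*Proof* By Theorem 3.1, statement (1) implies the others. If (1) fails, there are infeasible points $x^j\in C$ with $\psi(x^j)\to0$ and $q_k(x^j)\to0$. Lemmas 4.1 and 4.2 then contradict (2), (3) and, when $k=0$, (4), for $L=L_*$ and $c=L_*+1$. □

**Theorem 4.2** *Under the assumptions of Theorem 4.1, let $C$ be bounded. If $a<\infty$, assume also that MFCQ holds at each $x\in D_F$ with $\psi(x)\ge\sqrt a$. Then each of the statements (2), (3) and, for $k=0$, (4), taken with $c=\infty$, is equivalent to $(Q_k)$ on the set $\{x\in C:0<\psi(x)<\sqrt a\}$.*

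*Proof* Condition (3.7) holds for some $b<\sqrt a$. If $a=\infty$, take $b>\max_C\psi$. If $a<\infty$, use Proposition 2.1(1), the compactness of $D_F$ and the lower semicontinuity of $\nu$.

Since $q_k\ge\nu$, condition $(Q_k)$ on the stated set is equivalent to $(Q_k)$ on $S_b$. Sufficiency now follows from Theorem 3.1, and necessity from Lemmas 4.1 and 4.2. □

**Remark 4.1** Necessity refers to a threshold $\sigma_0$ that serves the whole class $\mathcal F_k(L)$. A particular objective may have an exact penalty function although $(Q_k)$ fails. For bounded $C$ and $k=n$, Proposition 2.1(2) shows that the statements of Theorem 4.1 are equivalent to the Lipschitz error bound.

## 5 Minimax values, analytic constraints and examples

We first show that $k$-exactness preserves minimax values over $k$-parameter families.

**Corollary 5.1** *Let $f_\sigma$ be $k$-exact below $c$. Let $T$ be a compact metric space of dimension at most $k$, let $T_0\subset T$ be closed, and let $\gamma_0:T_0\to\Omega$ be continuous. Define*

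$$\Theta_P=\inf_{\substack{\gamma:T\to\Omega\\ \gamma|_{T_0}=\gamma_0}}\ \max_Tf\circ\gamma,\qquad\Theta_\sigma=\inf_{\substack{\gamma:T\to\mathcal D\\ \gamma|_{T_0}=(\gamma_0,0)}}\ \sup_Tf_\sigma\circ\gamma,$$

*where the maps $\gamma$ are continuous and $\inf\emptyset=+\infty$. Then $\min\{\Theta_P,c\}=\min\{\Theta_\sigma,c\}$.*

*Proof* Clearly $\Theta_\sigma\le\Theta_P$. If $\Theta_\sigma<c$, take a constant $\ell\in(\Theta_\sigma,c)$ and a map $\gamma$ in the second class with $f_\sigma\circ\gamma\le\ell$. Definition 2.2 gives $\Theta_P\le\ell+\eta$ for every $\eta>0$. Now let $\ell\downarrow\Theta_\sigma$. □

When $T$ is a point and $T_0=\emptyset$, this is the equality of optimal values. When $T=[0,1]$ and $T_0=\{0,1\}$, it is the equality of mountain pass values.

**Corollary 5.2** *Let $a=\infty$, and let $f_\sigma$ be $k$-exact below $\infty$ for some $f$ and $\sigma$. Then, for each $i<k$, every continuous map from the $i$-sphere into $\Omega$ extends to a continuous map from the $(i+1)$-disc into $\Omega$.*

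*Proof* Extend the map to a disc in $\mathcal D$ by first raising $\varepsilon$ from $0$ to $\bar\varepsilon$ with $x$ fixed, and then contracting $x$ to a point of $C$. During the first stage $\Delta=\varepsilon^2\|\omega\|^2$, so $f_\sigma$ is bounded on the disc. Apply Corollary 5.1. □

In particular, if $C$ is bounded and MFCQ holds on all of $C$, then $\Omega$ is path connected and has trivial homotopy groups. These are the hypotheses of [18, Corollary 3.1] for exterior-type penalties. That corollary therefore cannot apply to a feasible set with nontrivial homotopy, whereas Theorem 4.2 can.

Necessity in Section 4 used the boundedness of $\beta'$. A steeper $\beta$ can replace the constraint qualification when $F$ is analytic.

**Corollary 5.3** *Let $C$ be bounded and let $F$ be real analytic near $C$. There is $\alpha\in[0,1)$ such that, if*

$$\inf_{0<\varepsilon\le\bar\varepsilon}\varepsilon^{2\alpha/(1+\alpha)}\beta'(\varepsilon)>0,$$

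*then both conclusions of Theorem 3.1 hold for $k=\infty$ and every finite $c$. One may take $\beta(\varepsilon)=\varepsilon^{(1-\alpha)/(1+\alpha)}$. If $\bar\varepsilon<1$, the choice $\beta(\varepsilon)=1/\log(1/\varepsilon)$ works for every such $F$.*

*Proof* The Łojasiewicz inequality [15] states that an analytic function $g$ satisfies $\|\nabla g\|\ge\delta|g|^\rho$ near any of its zeros, for some $\delta>0$ and $\rho\in[1/2,1)$. Apply it to $\psi^2$ restricted to the affine hull of each face of $C$. The number $q_\infty(x)$ is at least the norm of the free part of $\nabla\psi(x)$. By compactness, there are $b,\delta>0$ and $\alpha\in[0,1)$ with $q_\infty\ge\delta\psi^\alpha$ on $S_b$.

We verify (E). Consider a KKT point of $h+p_\sigma$ with $p_\sigma<c$, where $h$ is $L$-bounded at that point and $\sigma$ is large. As in the proof of Theorem 3.1, we have $\psi\le b$. Lemma 3.3 gives $\psi^{1+\alpha}\le K\varepsilon$. Lemma 3.1(1) then gives

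$$\sigma\beta'(\varepsilon)\varepsilon^2\le K\psi^2\le K'\varepsilon^{2/(1+\alpha)}.$$

The hypothesis on $\beta$ now bounds $\sigma$. Thus (E) holds, and the conclusions follow as in Theorem 3.1. □

In the two examples, $\phi(t)=t$, $a=\infty$ and $\beta(\varepsilon)=\varepsilon$.

**Example 5.1** Let $k<\infty$, $\omega=0$, $C=\mathbb R^{k+1}\times\mathbb R^{k+1}$ and

$$F(x',x'')=\|x'\|^2-\|x''\|^2.$$

Both MFCQ and the Lipschitz error bound fail at the origin. At each infeasible point, $\nabla^2\psi$ has the eigenvalues $-2$ and $2$, each with multiplicity $k+1$. Also $q_\infty=\nu=2\|x\|\ge2\sqrt\psi$.

Hence $q_k\ge2$ and (3.7) holds, so Theorem 3.1 applies with $c=\infty$. On the other hand, $q_{k+1}=2\|x\|$, so $(Q_{k+1})$ fails near $\Omega$. The hierarchy is therefore strict at every step. For $k=0$, the penalty function has no local minimizers with $\varepsilon>0$ for any objective in $\mathcal F_0(L)$ and large $\sigma$. By Theorem 4.1, it nevertheless fails to be $1$-exact for suitable objectives and arbitrarily large $\sigma$.

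**Example 5.2** Let $C=[-2,2]^n$ and $F(x)=\|x\|^2-1$, with any $\omega$. MFCQ fails at the origin. Outside the unit ball $q_\infty\ge2$, and inside it $\nabla^2\psi=-2I$. Thus $(Q_{n-1})$ holds at all infeasible points, while $q_n(0)=0$.

By Theorem 4.2, $f_\sigma$ is $(n-1)$-exact below $\infty$ for every nonnegative $C^2$ objective and all large $\sigma$. By Corollary 5.2, it is never $n$-exact below $\infty$.
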